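\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Persistence of Consensus on Large Graphs:\\ From a Kernel to its Cell Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee (2018) proved that if the voting model on a kernel $W$ with values in $[-1,1]$ attains consensus, then on the large graphs obtained by averaging $W$ over cells, most pairs of voters nearly agree during a time window of fixed length. Under the same hypothesis we extend the window to time $\gamma\log(1/\delta_n)$ for every $\gamma<2/\kappa$, where $\delta_n$ is the $L_2$ discretisation error and $-\kappa$ is the bottom of the spectrum of the Laplacian of $W$. If $\kappa=0$, the window is infinite and every graph in the sequence attains exact consensus. If the degree function is nonnegative or constant, no voters need be excluded on windows of fixed length. For non-constant initial opinions and a generic relabelling of $[0,1]$ this degree condition is necessary, and the constant $2/\kappa$ is optimal unless $W$ has finite rank and constant degree $-\kappa$. For nonnegative $W$ both restrictions in Lee's theorem are removed together: the continuum model attains consensus if and only if the finite models do so uniformly in the number of voters.
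\end{abstract}

\section{Introduction}

Suppose that a continuum of voters comes to an agreement. In a large finite population which approximates it, who agrees, and for how long? Lee \cite{Lee} studied this question for the linear voting model. The limit is described by a kernel $W$, whose negative values represent repulsion, and the finite graphs are obtained by averaging $W$ over the cells of a grid. The main theorem of \cite{Lee} says that consensus in the limit forces approximate consensus on large graphs, with two restrictions. It covers only a window $[T,T+D]$ of fixed length, and it excludes a small set of pairs of voters.

We determine how far each restriction can be lifted. Let $-\kappa\le0$ be the bottom of the spectrum of the Laplacian of $W$, and let $\delta_n$ be the $L_2$ error of the $n$-th discretisation. With no additional hypothesis, approximate consensus lasts until time $\gamma\log(1/\delta_n)$ for every $\gamma<2/\kappa$, and forever if $\kappa=0$ (Theorem~\ref{window}). On windows of fixed length the exceptional set is empty if the degree function is nonnegative or constant (Theorem~\ref{allvoters}). For graphons, and for a class of signed kernels, the two improvements hold together (Theorem~\ref{uniform}).

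We also prove converses (Theorem~\ref{sharp}). Take any non-constant solution which attains consensus, and relabel $[0,1]$ generically. If the degree function is neither nonnegative nor constant, then some voters must be excluded. If $\kappa>0$ and $\gamma>2/\kappa$, then for infinitely many $n$ a fixed proportion of pairs are far apart at some late time before $\gamma\log(1/\delta_n)$. The only possible exceptions to the second statement are kernels of finite rank with constant degree $-\kappa$.

Lee's theorem rests on the finite-time approximation of Medvedev \cite{Med}. For signed kernels, the closest later work is that of Prisant, Garin and Frasca \cite[Theorem 2]{PGF}, which applies to much more general graph sequences. Their Gr\"onwall estimate already yields a logarithmic window. However, it is of first order in the discretisation error, and its exponent is governed by the degrees of $|W|$. Reaching the constant $2/\kappa$ takes an estimate of second order with the exact exponent. For nonnegative kernels, Zhang, Scott and Du \cite[Theorems 3.3 and 3.6]{ZSD} give error bounds which grow linearly in time, and their result in the supremum norm assumes uniform convergence of the kernels. Bonnet, Pouradier Duteil and Sigalotti \cite{BPS} prove exponential consensus for nonnegative time-dependent kernels under scrambling or spectral gap conditions. They also pass from $L_2$ to $L_\infty$ consensus when the time-averaged degrees are bounded below. Our result for graphons needs no uniform convergence, spectral gap or lower bound on the degrees.

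Section~\ref{model} describes the models and gives an explicitly solvable example. Section~\ref{approx} proves the error estimate. Section~\ref{keeping} treats the length of the window and Section~\ref{all} the exceptional set. The converses are proved in Section~\ref{losing}.

\subsection{Limitations and scope}

Like the main theorem of \cite{Lee}, our results concern the linear model on cell averages of a bounded symmetric kernel. We make no claim about random graphs or arbitrary convergent sequences. The positive results hold for every labelling of $[0,1]$, whereas the converses hold for a dense $G_\delta$ set of labellings and along subsequences of $n$. A particular labelling may behave better. We do not decide the endpoint $\gamma=2/\kappa$. Nor do we find the optimal window for the finite rank kernels excluded above, although Example~\ref{degex} shows that the converse can fail for them.

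\section{Finite and continuum voting models}\label{model}

A \emph{kernel} is a symmetric measurable function $W:[0,1]^2\to[-1,1]$, and a \emph{graphon} is a nonnegative kernel. We write $\lambda$ for Lebesgue measure and $\ip{f}{h}=\int_0^1fh$. Statements about functions, such as being constant or nonnegative, are meant almost everywhere. The degree function, integral operator and Laplacian of $W$ are
\[
d(x)=\int_0^1W(x,y)\,dy,\qquad Kf(x)=\int_0^1W(x,y)f(y)\,dy,\qquad Lf=d\,f-Kf.
\]
Given $g\in L_\infty([0,1])$, the \emph{continuum voting model} is
\begin{equation}\label{PDE}
\frac{\partial u(x,t)}{\partial t}=\int_0^1W(x,y)\big(u(y,t)-u(x,t)\big)\,dy,\qquad u(\cdot,0)=g.
\end{equation}
Its solution is $u(t)=e^{-tL}g$.

Divide $[0,1]$ into the \emph{cells} $I_i^n=(\frac{i-1}{n},\frac in]$. Let $V_n$ be the space of functions which are constant on each cell, let $P_n$ be the orthogonal projection onto $V_n$, and put $Q_n=\mathrm{Id}-P_n$. Let $\beta^{(n)}_{ij}$ be the average of $W$ over $I_i^n\times I_j^n$, and let $W_n$ be the step kernel with these values. The \emph{$n$-th finite voting model} is
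\begin{equation}\label{IVP}
\frac{du_i^{(n)}}{dt}=\frac1n\sum_{j=1}^n\beta_{ij}^{(n)}\big(u_j^{(n)}-u_i^{(n)}\big),\qquad u_i^{(n)}(0)=n\int_{I_i^n}g.
\end{equation}
We identify its solution with the function $u_n(t)\in V_n$ which solves (\ref{PDE}) for the data $W_n$ and $P_ng$. Set
\[
\delta_n=\|W-W_n\|_2+\|g-P_ng\|_2,\qquad \ell_n=\log(1/\delta_n).
\]
Approximation by continuous functions shows that $\delta_n\to0$. If $\delta_n=0$ then $u_n=u$; in this case $\ell_n=\infty$, and we read $\delta_n^a\ell_n^b$ as $0$ for $a>0$.

\begin{definition}
For $f\in L_\infty$ and $\varepsilon>0$ let
\[
\osc f=\esssup_{x,y}|f(x)-f(y)|,\qquad m_\varepsilon(f)=\lambda\{(x,y):|f(x)-f(y)|>\varepsilon\}.
\]
A solution $u$ \emph{attains consensus} if $\osc u(t)\to0$ as $t\to\infty$.
\end{definition}

The quantities $\osc f$, $m_\varepsilon(f)$ and $\|f\|_\infty$ are lower semicontinuous under $L_1$ convergence. In this notation, the theorem which we improve reads as follows.

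\begin{Theorem}[{\cite[Theorem 5.2]{Lee}}]\label{lee}
Suppose that $u$ attains consensus. For every $\varepsilon>0$ there is $T$ such that, for every fixed $D>0$,
\[
\sup_{T\le t\le T+D}m_\varepsilon(u_n(t))\to0\qquad\text{as }n\to\infty.
\]
\end{Theorem}

Both models conserve the mean opinion, because $W$ is symmetric. Subtracting a constant from $g$ changes neither $\delta_n$ nor any difference of opinions, so \emph{we assume throughout that $\int g=0$}. Then $\|u(t)\|_\infty\le\osc u(t)\le2\|u(t)\|_\infty$, and likewise for $u_n$. In particular, a solution which attains consensus is bounded. We put $M=\max(1,\|g\|_\infty)$.

The operator $L$ is bounded and self-adjoint on $L_2$, and
\begin{equation}\label{form}
\ip{Lf}{f}=\frac12\int_{[0,1]^2}W(x,y)\big(f(x)-f(y)\big)^2\,dx\,dy.
\end{equation}

\begin{definition}
The \emph{instability rate} of $W$ is $\kappa=-\inf\{\ip{Lf}{f}:\|f\|_2=1\}$.
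\end{definition}

By (\ref{form}) we have $0\le\kappa\le1$, and $\kappa=0$ for every graphon. Since $K$ is compact, Weyl's theorem identifies the essential spectrum of $L$ with the essential range of $d$. Hence $d\ge-\kappa$, and $-\kappa$ is an eigenvalue of $L$ whenever $\essinf d>-\kappa$.

The next example shows that neither restriction in Theorem~\ref{lee} can simply be deleted. It uses the kernel of \cite[Example 5.3]{Lee}, with the parameter outside the range $r<\frac12$ considered there.

\begin{Example}\label{first}
Let $r\in(\frac12,1)$ be irrational, let $\chi=\one_{[0,r)}$, and take
\[
W(x,y)=1-2\chi(x)\chi(y),\qquad g=\chi-r.
\]
The Laplacian acts as $1-2r$ on mean-zero functions supported in $[0,r)$, and as $1$ on mean-zero functions which are constant on $[0,r)$. Thus $\kappa=2r-1$, and $u(t)=e^{-t}g$ attains consensus.

For large $n$ put $k=\lceil rn\rceil$ and $s=rn-\lfloor rn\rfloor$. Then $u_n$ takes a value $y_1$ on the first $k-1$ cells, $y_2$ on the $k$-th cell, and $y_3$ on the others, where
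\[
\dot y_1=-y_1+\tfrac{2s}{n}(y_1-y_2),\qquad
\dot y_2=-y_2+\tfrac{2s(k-1)}{n}(y_2-y_1),\qquad \dot y_3=-y_3.
\]
Writing $\mu=2sk/n$, we obtain
\[
y_1-y_2=(1-s)e^{(\mu-1)t},\qquad y_1-y_3=e^{-t}\Big(1+\frac{1-s}{k}(e^{\mu t}-1)\Big).
\]
Pass to a subsequence along which $s\to s_0\in(\frac1{2r},1)$. Then $\ell_n=\frac12\log n+O(1)$. Voter $k$ leaves the others at an exponential rate close to $2rs_0-1$, and so must be excluded. This voter then pulls the two large groups apart, and their distance is back at $1$ at time $(2+o(1))\ell_n/(2rs_0-1)$. As $s_0\to1$ the coefficient of $\ell_n$ tends to $2/\kappa$.\hfill$\diamond$
\end{Example}

\section{Approximation on large graphs}\label{approx}

The kernel $W_n$ has degree function $d_n=P_nd$ and integral operator $K_n=P_nKP_n$. Its Laplacian therefore acts on $V_n$ as
\[
L_nf=d_nf-P_nKf=P_nLf\qquad(f\in V_n),
\]
and $u_n(t)=e^{-tL_n}P_ng$. So (\ref{IVP}) is a Galerkin approximation of (\ref{PDE}), a point of view used for example in \cite{KVM}. In particular $L_n\ge-\kappa$ on $V_n$, and $d_n\ge-\kappa$.

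We first show that $\kappa$ also controls growth in $L_1$ and $L_\infty$. Complex times will be needed in Section~\ref{losing}.

\begin{Lemma}\label{semigroup}
Let $\re z\ge0$ and $p\in\{1,\infty\}$. The operators $e^{-zL}$ on $L_p$ and $e^{-zL_n}$ on $(V_n,\|\cdot\|_p)$ have norm at most $(1+|z|)e^{\kappa\re z}$.
\end{Lemma}

\begin{proof}
For $f\in V_n$, variation of constants gives
\[
e^{-zL_n}f=e^{-zd_n}f+z\int_0^1e^{-(1-s)zd_n}\,P_nKe^{-szL_n}f\,ds.
\]
By $|W|\le1$ and the spectral theorem,
\[
\|P_nKe^{-szL_n}f\|_\infty\le\|e^{-szL_n}f\|_2\le e^{s\kappa\re z}\|f\|_\infty.
\]
As $d_n\ge-\kappa$, the case $p=\infty$ follows. The case $p=1$ follows by duality, since $L_n$ is symmetric. The proof for $L$ is the same with $P_n$ omitted.
\end{proof}

We compare $u_n$ with $P_nu$ rather than with $u$, which gains a factor $\delta_n$. Gains of this kind are familiar for Galerkin methods for integral equations; see \cite{Sloan}. The difference $w_n=u_n-P_nu$ satisfies
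\begin{equation}\label{erroreq}
\dot w_n=-L_nw_n+P_nLQ_nu,\qquad w_n(0)=0.
\end{equation}

\begin{Proposition}\label{second}
For every kernel $W$, every $g\in L_\infty$, every $n$ and every $t\ge0$,
\begin{align}
\|Q_nu(t)\|_2&\le M\delta_n(1+t)^2e^{\kappa t},\label{Qbound}\\
\|w_n(t)\|_1&\le2M\delta_n^2(1+t)^4e^{\kappa t}.\label{wbound}
\end{align}
In particular $u_n(t)\to u(t)$ in $L_1$, uniformly for $t$ in bounded intervals.
\end{Proposition}

\begin{proof}
Choose a cell uniformly at random, and then two independent uniform points $X,X'$ in it. For $f\in L_2$ we have $\mathbb E(f(X)-f(X'))^2=2\|Q_nf\|_2^2$. Since $W_n(\cdot,y)\in V_n$ for each $y$, this implies
\[
\mathbb E\,\|W(X,\cdot)-W(X',\cdot)\|_2^2\le2\|W-W_n\|_2^2.
\]
The difference $\Delta(t)=u(X,t)-u(X',t)$ satisfies
\[
\dot\Delta=-d(X)\Delta+\int_0^1\big(W(X,y)-W(X',y)\big)\big(u(y,t)-u(X',t)\big)\,dy.
\]
If $d\ge-a$, then variation of constants and Minkowski's inequality give
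\begin{equation}\label{Qgeneral}
\|Q_nu(t)\|_2\le\delta_n\Big(e^{at}+2\int_0^te^{a(t-s)}\|u(s)\|_\infty\,ds\Big).
\end{equation}
Taking $a=\kappa$ and applying Lemma~\ref{semigroup} proves (\ref{Qbound}).

Next, $P_n(d_nQ_nu)=0$ and $K_nQ_n=0$. Therefore
\[
P_nLQ_nu=P_n\big((Q_nd)(Q_nu)\big)-P_n(K-K_n)Q_nu.
\]
Both $\|Q_nd\|_2$ and the norm of $K-K_n$ on $L_2$ are at most $\|W-W_n\|_2$. By the Cauchy--Schwarz inequality, $\|P_nLQ_nu\|_1\le2\delta_n\|Q_nu\|_2$. Now (\ref{erroreq}), (\ref{Qbound}) and Lemma~\ref{semigroup} with $p=1$ give
\[
\|w_n(t)\|_1\le2M\delta_n^2e^{\kappa t}\int_0^t(1+t-s)(1+s)^2\,ds,
\]
which implies (\ref{wbound}).
\end{proof}

\section{Keeping consensus}\label{keeping}

When $\kappa=0$, the variance of every finite model is bounded in terms of the variance of the continuum model. The proof uses the variational argument by which lumping states is known to decrease the relaxation time of a reversible Markov chain \cite[Proposition 4.44]{AF}.

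\begin{Lemma}\label{variance}
If $\kappa=0$, then for all $n\ge1$ and $t\ge0$,
\[
\|u_n(t)\|_2^2\le\int_0^\infty e^{-s}\|u(st)\|_2^2\,ds.
\]
\end{Lemma}

\begin{proof}
For $\mu\ge0$ we have $e^{-2t\mu}\le(1+2t\mu)^{-1}=\int_0^\infty e^{-s}e^{-2st\mu}\,ds$. Both $L_n$ and $L$ are positive semidefinite, so the spectral theorem gives
\begin{align*}
\|u_n(t)\|_2^2&\le\ip{(1+2tL_n)^{-1}P_ng}{P_ng}\\
&=\max_{f\in V_n}\big\{2\ip fg-\|f\|_2^2-2t\ip{Lf}{f}\big\}\\
&\le\ip{(1+2tL)^{-1}g}{g}=\int_0^\infty e^{-s}\|u(st)\|_2^2\,ds.
\end{align*}
The second inequality comes from enlarging $V_n$ to $L_2$ in the maximum.
\end{proof}

We can now lengthen the window in Theorem~\ref{lee}, for every kernel.

\begin{Theorem}\label{window}
Let $W$ be a kernel and suppose that $u$ attains consensus. Given $\varepsilon>0$, choose $T$ such that $\osc u(t)\le\varepsilon/2$ for all $t\ge T$.
\begin{enumerate}
\item[(a)] If $\kappa>0$ and $0<\gamma<2/\kappa$, then as $n\to\infty$,
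\[
\sup_{T\le t\le\gamma\ell_n}m_\varepsilon(u_n(t))=O\big(\delta_n^{\,2-\gamma\kappa}\,\ell_n^4\big)\to0.
\]
\item[(b)] If $\kappa=0$, then $u_n$ attains consensus for every $n\ge1$. Moreover, as $n\to\infty$,
\[
\sup_{t\ge0}\|u_n(t)-u(t)\|_2\to0\qquad\text{and}\qquad\sup_{t\ge T}m_\varepsilon(u_n(t))\to0.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
For $t\ge T$ we have $\osc P_nu(t)\le\varepsilon/2$. By Markov's inequality,
\begin{equation}\label{markov}
m_\varepsilon(u_n(t))\le m_{\varepsilon/2}(w_n(t))\le\frac4\varepsilon\|w_n(t)\|_1.
\end{equation}
Part (a) follows from this and (\ref{wbound}).

Let $\kappa=0$. Lemma~\ref{variance} and dominated convergence show that
\begin{equation}\label{L2uniform}
\sup_n\|u_n(t)\|_2\to0\qquad\text{as }t\to\infty.
\end{equation}
Since $\|f\|_\infty\le\sqrt n\,\|f\|_2$ on $V_n$, each $u_n$ attains consensus. On any bounded time interval the $u_n$ are uniformly bounded by Lemma~\ref{semigroup} and converge to $u$ uniformly in $L_1$, hence also uniformly in $L_2$. Together with (\ref{L2uniform}) and $\|u(t)\|_2\to0$, this gives the first limit in (b). The second follows from (\ref{markov}), because $w_n=P_n(u_n-u)$.
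\end{proof}

For instance, if $W$ and $g$ are Lipschitz and $\kappa>0$, then $\delta_n=O(1/n)$. If $u$ attains consensus, approximate consensus then lasts at least until time $c\log n$ for each $c<2/\kappa$.

\section{Consensus among all voters}\label{all}

We turn to the exceptional set. The data are only measurable, so $u_n$ need not converge to $u$ in $L_\infty$, even at time $0$. The point of the next proof is that, when $d\ge0$, the main error created inside a cell is proportional to the rate $d_n$ at which that cell forgets it.

\begin{Theorem}\label{allvoters}
Let $W$ be a kernel, suppose that $u$ attains consensus, and let $\varepsilon>0$. There is $T$ with the following properties.
\begin{enumerate}
\item[(a)] If $d\ge0$, $\gamma>0$ and $\gamma\kappa<2$, then for all sufficiently large $n$,
\[
\max_{i,j}|u_i^{(n)}(t)-u_j^{(n)}(t)|\le\varepsilon\qquad\text{whenever }T\le t\le\gamma\ell_n.
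\]
\item[(b)] If $d$ is constant and $D>0$, then for all sufficiently large $n$ the same inequality holds whenever $T\le t\le T+D$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\omega(t)=\sup_{s\ge t}\|u(s)\|_\infty$, which decreases to $0$. Choose $T>0$ such that $\frac3t\int_0^t\omega\le\varepsilon/4$ for $t\ge T$. We rewrite (\ref{erroreq}) as
\begin{equation}\label{erroreq2}
\dot w_n=-d_nw_n+P_n(d\,Q_nu)+P_nK(w_n-Q_nu).
\end{equation}

Suppose that $d\ge0$. Then $|P_n(d\,Q_nu(s))|\le2d_n\,\omega(s)$ pointwise, and so
\[
|w_n(t)|\le2\int_0^td_ne^{-d_n(t-s)}\omega(s)\,ds+\int_0^t\big(\|w_n(s)\|_1+\|Q_nu(s)\|_1\big)\,ds.
\]
On each cell, the function $s\mapsto d_ne^{-d_n(t-s)}$ is nondecreasing and has integral at most $1$ over $[0,t]$. As $\omega$ is nonincreasing, Chebyshev's integral inequality bounds the first term by $\frac2t\int_0^t\omega$. For the second term we use (\ref{wbound}), and (\ref{Qgeneral}) with $a=0$. Adding $\|P_nu(t)\|_\infty\le\omega(t)$ gives
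\[
\|u_n(t)\|_\infty\le\frac3t\int_0^t\omega(s)\,ds+2M\delta_n^2(1+t)^5e^{\kappa t}+\delta_n\big(t+\omega(0)t^2\big).
\]
The last two terms tend to $0$ uniformly for $t\le\gamma\ell_n$. This proves (a).

If $d$ is constant, then $P_n(d\,Q_nu)=0$. By Proposition~\ref{second}, the last term of (\ref{erroreq2}) tends to $0$ in $L_\infty$, uniformly on $[0,T+D]$. Hence so does $w_n$, which proves (b).
\end{proof}

To include all voters at all late times we use the following condition.

\begin{definition}
A kernel is \emph{dominated} if there is $\eta\in(0,1]$ such that, for almost every $x$,
\[
\int_E|W(x,y)|\,dy\le d(x)\qquad\text{for every set $E$ with }\lambda(E)\le\eta.
\]
\end{definition}

Every graphon is dominated, with $\eta=1$. So is every kernel with $\essinf d>0$, with $\eta=\essinf d$.

\begin{Theorem}\label{uniform}
Let $W$ be a graphon or, more generally, a dominated kernel with $\kappa=0$. Let $g\in L_\infty$. Then $u$ attains consensus if and only if
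\begin{equation}\label{unifcons}
\lim_{t\to\infty}\ \sup_{n\ge1}\ \max_{i,j}|u_i^{(n)}(t)-u_j^{(n)}(t)|=0.
\end{equation}
\end{Theorem}

\begin{proof}
Since $u_n(t)\to u(t)$ in $L_1$, we have $\osc u(t)\le\sup_n\osc u_n(t)$. So (\ref{unifcons}) implies consensus.

For the other direction we first prove that
\begin{equation}\label{maxprinciple}
\|u_n(t)\|_\infty\le\eta^{-1}\|u_n(T)\|_\infty\qquad\text{for all }t\ge T\ge0.
\end{equation}
Fix $x$. Among functions $h$ with $0\le h\le1$ and $\int h\le\eta$, the integral $\int|W(x,y)|h(y)\,dy$ is maximised by the indicator of a set of measure $\eta$ on which $|W(x,\cdot)|$ is largest. By domination and scaling,
\begin{equation}\label{Kbound}
|Kf|\le d\cdot\max\big(\|f\|_\infty,\ \eta^{-1}\|f\|_1\big)\qquad\text{for }f\in L_\infty.
\end{equation}
Suppose that $B=\max_{T\le s\le t}\|u_n(s)\|_\infty$ exceeds $\eta^{-1}\|u_n(T)\|_\infty$. Since $L_n\ge0$, for $s\in[T,t]$ we have
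\[
\|u_n(s)\|_1\le\|u_n(s)\|_2\le\|u_n(T)\|_2<\eta B.
\]
Thus $|P_nKu_n(s)|\le d_nB$ by (\ref{Kbound}). Take a cell and a time $s$ at which $|u_n|=B$, and integrate $\dot u_n=-d_nu_n+P_nKu_n$ on that cell. This gives
\[
B\le e^{-d_n(s-T)}\|u_n(T)\|_\infty+\big(1-e^{-d_n(s-T)}\big)B<B,
\]
a contradiction. Hence (\ref{maxprinciple}) holds.

Now let $u$ attain consensus and let $\varepsilon>0$. A dominated kernel has $d\ge0$, so Theorem~\ref{allvoters}(a) provides $T$ and $N$ with $\|u_n(T)\|_\infty\le\eta\varepsilon$ for all $n>N$. By (\ref{maxprinciple}), $\|u_n(t)\|_\infty\le\varepsilon$ for all $n>N$ and $t\ge T$. Each of $u_1,\ldots,u_N$ attains consensus by Theorem~\ref{window}(b), and (\ref{unifcons}) follows.
\end{proof}

\begin{Example}
The graphon $W(x,y)=xy$ has $d(x)=x/2$, so it has no spectral gap. Let $g$ be bounded, with mean zero and $g(x)\to0$ as $x\to0$. By (\ref{form}) the null space of $L$ consists of the constants, so $u(t)\to0$ in $L_2$. Hence $b(t)=2\int_0^1y\,u(y,t)\,dy\to0$. Both terms in
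\[
u(x,t)=e^{-xt/2}g(x)+\int_0^t\frac x2\,e^{-x(t-s)/2}\,b(s)\,ds
\]
tend to $0$ uniformly in $x$, the second by Chebyshev's integral inequality as above. Therefore (\ref{unifcons}) holds.\hfill$\diamond$
\end{Example}

Since $\kappa=0$ implies $d\ge0$, one might expect that domination could be dropped from Theorem~\ref{uniform}. The next example shows that it cannot. A related effect was found by Hermon and Peres \cite{HP}, who showed that lumping states can increase the total variation mixing time of a reversible chain by an unbounded factor.

\begin{Example}
Fix $0<a\le\frac14$. Divide $[0,1]$ into $N=4j+1$ cells, put $\nu=1/N$, and call the last cell $B$. Define functions $p,h$ which vanish on $B$ as follows. On $j$ cells $(p,h)=(1,1)$, and on $j$ cells $(p,h)=(-1,-1)$. On each of the remaining $2j$ cells, $(p,h)$ is $(1,-1)$ on the left half and $(-1,1)$ on the right half. Consider the kernel
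\[
U(x,y)=a+\tfrac12\big(p(x)\one_B(y)+\one_B(x)p(y)\big).
\]
The Laplacian of the second summand annihilates constants and has norm at most $\nu/2+\sqrt\nu$ on $L_2$. So $U$ has instability rate $0$ once $2\sqrt\nu\le a$. The function $h$ is orthogonal to every function of $p$. Hence the solution starting from $h$ is $e^{-(a+\nu p/2)t}h$, which is bounded by $e^{-at/2}$.

Averaging destroys this orthogonality, since $P_Np=P_Nh$. The $N$-th finite solution takes a value $z$ on $B$ and values $y_i$ on $\{P_Np=i\}\setminus B$ for $i\in\{-1,0,1\}$. Here $y_i(0)=i$, $z(0)=0$ and
\[
\dot y_i=-ay_i+\frac{i\nu}{2}(z-y_i),\qquad\dot z=-az+\frac{1-\nu}{8}(y_1-y_{-1}).
\]
At $\nu=0$ this system gives $z=te^{-at}/4$. Since $4e<11$, we may choose $N$ so large that $2\sqrt\nu\le a$ and $z(1/a)\ge1/(11a)$.

Carry this out for $a=4^{-k}$, $k\ge1$, obtaining $N_k$, $U_k$ and $h_k$. On $J_k=(2^{-k},2^{1-k}]$ place affine copies of $U_k$ and $2^{-k}h_k$, and put no weight between different intervals. The resulting $W$ and $g$ have $\kappa=0$, and time on $J_k$ is slowed by the factor $2^{-k}$. Thus
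\[
\|u(t)\|_\infty\le\sup_k2^{-k}\exp(-8^{-k}t/2)\to0.
\]
However, for $n=2^kN_k$ the interval $J_k$ is a union of $N_k$ cells, and so $\|u_n(8^k)\|_\infty\ge2^k/11$.\hfill$\diamond$
\end{Example}

\section{Losing consensus}\label{losing}

In Example~\ref{first}, consensus was destroyed by a cell containing two types of voter. We now show that this mechanism is general, and deduce converses to Theorems~\ref{window} and~\ref{allvoters}.

\subsection{Relabellings and mixed voters}

A \emph{relabelling} is a measure-preserving map $\varphi:[0,1]\to[0,1]$, not necessarily invertible. Put $W^\varphi(x,y)=W(\varphi(x),\varphi(y))$ and $g^\varphi=g\circ\varphi$. The kernels $W$ and $W^\varphi$ represent the same graph limit \cite{Lov}. We write $u_n^\varphi$, $\delta_n^\varphi$ and $\ell_n^\varphi$ for the quantities associated with $(W^\varphi,g^\varphi)$.

The relabelled continuum solution is $u(t)\circ\varphi$, and the degree function is $d\circ\varphi$. The instability rate is unchanged. Indeed, the Laplacian of $W^\varphi$ acts as $L$ on $\{f\circ\varphi:f\in L_2\}$, and as multiplication by $d\circ\varphi\ge-\kappa$ on the orthogonal complement. So the hypotheses of Theorems~\ref{window} and~\ref{allvoters} do not depend on the labelling.

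The set $\mathcal M$ of relabellings is closed in $L_1$, and is therefore a complete metric space. A property holds for a \emph{generic} relabelling if it holds on a dense $G_\delta$ subset of $\mathcal M$. For $f\in L_2$ the map $\varphi\mapsto f\circ\varphi$ is continuous from $\mathcal M$ to $L_2$. This is clear for continuous $f$, and follows in general because composition with $\varphi$ is an isometry. The same holds for kernels. Consequently $\delta_n^\varphi$ and $u_n^\varphi(t)$ depend continuously on $\varphi$ for fixed $n$ and $t$.

By a \emph{density} we mean a bounded function $\rho\ge0$ with $\int\rho=1$. We put $\bar d=\ip\rho d\ge-\kappa$. Imagine that a proportion $\theta$ of the voters, distributed according to $\rho$, is merged into a single type with opinion $\xi_\theta$, while the others have opinions $f_\theta$. The resulting system is
\begin{equation}\label{mixed}
\begin{aligned}
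\dot f_\theta&=-Lf_\theta+\theta K\big(\rho(\xi_\theta-f_\theta)\big),&\qquad f_\theta(0)&=g,\\
\dot\xi_\theta&=\ip{(1-\theta\rho)K\rho}{f_\theta-\xi_\theta},&\xi_\theta(0)&=\ip\rho g.
\end{aligned}
\end{equation}
The next lemma realises this system by finite models, close to any given labelling.

\begin{Lemma}\label{realise}
Let $\rho$ be a density and let $\mathcal U\subseteq\mathcal M$ be open and nonempty. For every sufficiently small rational $\theta>0$ there are $\varphi_n\in\mathcal U$, defined when $\theta n$ is an integer, with the following properties. As $n\to\infty$ through these values, $\limsup\delta_n^{\varphi_n}\le5M\sqrt\theta$, and for all $t\ge0$ and $\varepsilon>0$,
\[
\liminf m_\varepsilon\big(u_n^{\varphi_n}(t)\big)\ge\tfrac14m_\varepsilon(f_\theta(t)),\qquad
\liminf\|u_n^{\varphi_n}(t)\|_\infty\ge|\xi_\theta(t)|.
\]
\end{Lemma}

\begin{proof}
Take $\varphi_0\in\mathcal U$. The map $\pi\mapsto\varphi_0\circ\pi$ is continuous on $\mathcal M$. Replacing $(W,g,\rho)$ by $(W^{\varphi_0},g^{\varphi_0},\rho\circ\varphi_0)$ replaces $(f_\theta,\xi_\theta)$ by $(f_\theta\circ\varphi_0,\xi_\theta)$. We may therefore assume that $\mathcal U$ contains the identity.

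Let $\theta\|\rho\|_\infty\le\frac12$. Let $\alpha:[0,1-\theta]\to[0,1]$ be the inverse of $x\mapsto\int_0^x(1-\theta\rho)$. It sends Lebesgue measure to $(1-\theta\rho)\,dx$, and $|\alpha(x)-x|\le\theta$. Let $\tau:[0,1]\to[0,1]$ be the quantile function of $\rho\,dx$. Define
\[
\varphi_n(x)=\begin{cases}\alpha(x)&\text{if }x\le1-\theta,\\ \tau(nx-\lfloor nx\rfloor)&\text{if }x>1-\theta.\end{cases}
\]
This map is measure preserving and lies within $2\theta$ of the identity in $L_1$. So it belongs to $\mathcal U$ when $\theta$ is small.

Define a kernel $\widetilde W$, independent of $n$, by symmetry and
\[
\widetilde W(x,y)=\begin{cases}W(\alpha(x),\alpha(y))&\text{if }x,y\le1-\theta,\\ K\rho(\alpha(x))&\text{if }x\le1-\theta<y,\\ \ip{K\rho}{\rho}&\text{if }x,y>1-\theta.\end{cases}
\]
Let $\tilde g$ equal $g\circ\alpha$ on $[0,1-\theta]$ and $\ip\rho g$ elsewhere. Substitution shows that the solution $\tilde u$ of (\ref{PDE}) for these data equals $f_\theta\circ\alpha$ on $[0,1-\theta]$ and $\xi_\theta$ elsewhere.

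The pairs $(W^{\varphi_n},g^{\varphi_n})$ and $(\widetilde W,\tilde g)$ have the same averages over the $n$-th grid. By Proposition~\ref{second}, $u_n^{\varphi_n}(t)\to\tilde u(t)$ in $L_1$. The two lower bounds follow from lower semicontinuity and $1-\theta\rho\ge\frac12$. Finally,
\[
\delta_n^{\varphi_n}\le\|W^{\varphi_n}-\widetilde W\|_2+\|g^{\varphi_n}-\tilde g\|_2+o(1)\le2\sqrt{2\theta}+2M\sqrt\theta+o(1).\qedhere
\]
\end{proof}

We next expand (\ref{mixed}) in $\theta$. At $\theta=0$ we have $f_0=u$, and we write $\xi=\xi_0$. The function $\xi$ and the first-order term $v=\partial_\theta f_\theta|_{\theta=0}$ satisfy
\begin{align}
\dot\xi&=-\bar d\,\xi+\ip{\rho}{Ku},&\xi(0)&=\ip\rho g,\label{xieq}\\
\dot v&=-Lv+K\big(\rho(\xi-u)\big),&v(0)&=0.\label{veq}
\end{align}
Subtracting the equation for $\ip\rho u$ from (\ref{xieq}) and integrating gives
\begin{equation}\label{xisol}
\xi(t)=\ip{\rho}{u(t)}+\int_0^te^{-\bar d(t-s)}\ip{\rho}{(d-\bar d)u(s)}\,ds.
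\end{equation}

\begin{Lemma}\label{expand}
The function $v$ extends to an entire function with values in complex $L_\infty$, and $\|v(z)\|_\infty\le2M(1+|z|)^5e^{\kappa\re z}$ for $\re z\ge0$. If $t,\theta\ge0$ and $2\theta(1+t)^3\le1$, then
\[
\|f_\theta(t)-u(t)-\theta v(t)\|_\infty\le4M\theta^2(1+t)^8e^{\kappa t}.
\]
\end{Lemma}

\begin{proof}
Give $L_\infty\times\mathbb C$ the maximum norm. The generator of (\ref{mixed}) is $A_0+\theta A_1$, where
\begin{align*}
A_0(f,c)&=\big(-Lf,\ \ip{K\rho}{f}-\bar d\,c\big),\\
A_1(f,c)&=\big(K(\rho(c-f)),\ \ip{\rho K\rho}{c-f}\big).
\end{align*}
Since $\|\rho\|_1=1$ and $|K\rho|\le1$, we have $\|A_1\|\le2$. Apply Lemma~\ref{semigroup} in the first coordinate and variation of constants in the second. As $\bar d\ge-\kappa$, this gives $\|e^{zA_0}\|\le(1+|z|)^2e^{\kappa\re z}$ for $\re z\ge0$.

By iterating Duhamel's formula, the coefficient of $\theta^k$ in $e^{z(A_0+\theta A_1)}$ is the integral of
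\[
z^ke^{s_0zA_0}A_1e^{s_1zA_0}\cdots A_1e^{s_kzA_0}
\]
over the simplex $\{s_i\ge0,\ \sum s_i=1\}$, with total mass $1/k!$. This coefficient is entire in $z$. For $\re z\ge0$ its norm is at most
\[
\frac{\big(2(1+|z|)^3\big)^k}{k!}\,(1+|z|)^2e^{\kappa\re z}.
\]
The case $k=1$ gives the bound on $v$, and summing over $k\ge2$ gives the bound on the remainder.
\end{proof}

\subsection{Growth of the disturbance}

Suppose that $u$ attains consensus and that $g$ is not constant. For $b>0$ put
\[
\hat u_b=\int_0^\infty e^{-bt}u(t)\,dt\in L_\infty.
\]
Then $(b+L)\hat u_b=g$, and so \emph{$\hat u_b$ is not constant}. We use this to choose densities for which $\xi$ and $v$ grow quickly.

\begin{Lemma}\label{escape}
Suppose that $u$ attains consensus and that neither $g$ nor $d$ is constant. Let $a\ge0$ satisfy $\essinf d<-a$. Then there are $b>a$ and a density $\rho$ such that $K\rho$ is not constant and $e^{-bt}\xi(t)$ has a finite nonzero limit as $t\to\infty$.
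\end{Lemma}

\begin{proof}
If $K\rho$ is constant for a density $\rho$, its value is $\ip{K\rho}{1}=\bar d$. At most one number arises in this way, because $\ip{K\rho_1}{\rho_2}=\ip{\rho_1}{K\rho_2}$. Choose $b>a$ so that $-b$ is not that number, $\lambda\{d=-b\}=0$, and $\essinf d<-b<\esssup d$.

The sets $S_+=\{d>-b\}$ and $S_-=\{d<-b\}$ have positive measure and cover almost all of $[0,1]$. Since $\hat u_b$ is not constant, there are sets $B_\pm\subseteq S_\pm$ of positive measure on which the averages of $\hat u_b$, weighted by $|d+b|$, are different. Let $\rho$ be the density proportional to
\[
\frac{\one_{B_+}}{\int_{B_+}|d+b|}+\frac{\one_{B_-}}{\int_{B_-}|d+b|}.
\]
Then $\bar d=-b$, so $K\rho$ is not constant. By (\ref{xisol}), $e^{-bt}\xi(t)\to\ip{\rho}{(d+b)\hat u_b}$. This limit is a positive multiple of the difference of the two weighted averages.
\end{proof}

\begin{definition}
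A kernel is \emph{degenerate} if $\kappa>0$, the degree function is the constant $-\kappa$, and $K$ has finite rank.
\end{definition}

\begin{Lemma}\label{growth}
Let $W$ be a non-degenerate kernel and let $0<a<\kappa$. Suppose that $u$ attains consensus and that $g$ is not constant. Then there is a density $\rho$ for which $e^{-at}\osc v(t)$ is unbounded on $[0,\infty)$.
\end{Lemma}

\begin{proof}
First suppose that $d$ is not constant and $\essinf d=-\kappa$. Take $b$ and $\rho$ from Lemma~\ref{escape}. Integrating (\ref{veq}) gives
\[
v(t)+\int_0^tLv(s)\,ds=K\rho\int_0^t\xi(s)\,ds-\int_0^tK(\rho u(s))\,ds.
\]
The last integral is $O(t)$ in $L_\infty$. So for large $t$ the oscillation of the right side is at least a positive multiple of $e^{bt}$. Since $\|Lf\|_\infty\le\osc f$ and $b>a$, we cannot have $\osc v(t)=O(e^{at})$.

In the remaining cases we claim that $L$ has an eigenvalue $-b$ such that $b>a$ and $d+b$ is of one sign and bounded away from $0$. If $\essinf d>-\kappa$, take $b=\kappa$. Otherwise $d$ is the constant $-\kappa$. Then $K=-\kappa-L$ is negative semidefinite and compact, and has infinite rank by non-degeneracy. It therefore has an eigenvalue $\mu\in(a-\kappa,0)$, and we take $b=\kappa+\mu$.

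Let $\psi\ne0$ be a real function in $L_2$ with $L\psi=-b\psi$. Then $\int\psi=0$ and $K\psi=(d+b)\psi$. As $\rho$ ranges over all densities, so does
\[
\sigma=\frac{\rho\,(d+b)}{\bar d+b}.
\]
We have $\xi(t)=O(e^{b't})$ for some $b'<b$. This follows from (\ref{xisol}), because either $\bar d>-b$, or $d$ is constant and the integral there vanishes. Thus $\hat\xi_b=\int_0^\infty e^{-bt}\xi(t)\,dt$ exists, and (\ref{xieq}) gives
\[
(\bar d+b)\hat\xi_b=\ip{\rho}{g+K\hat u_b}=\ip{\rho}{(d+b)\hat u_b}.
\]
That is, $\hat\xi_b=\ip{\sigma}{\hat u_b}$. By (\ref{veq}),
\[
\frac{d}{dt}\ip v\psi=b\ip v\psi+(\bar d+b)\ip{\sigma\psi}{\xi-u},
\]
and therefore
\begin{equation}\label{cov}
\lim_{t\to\infty}e^{-bt}\ip{v(t)}{\psi}=(\bar d+b)\big(\ip\sigma\psi\ip{\sigma}{\hat u_b}-\ip{\sigma}{\psi\hat u_b}\big).
\end{equation}

Neither $\psi$ nor $\hat u_b$ is constant, and a vector space is not the union of two proper subspaces. So there is a bounded mean-zero function $q$ with $\ip q\psi\ip{q}{\hat u_b}\ne0$. For small $s$ the function $\sigma=1+sq$ is a density. The last factor in (\ref{cov}) is then a quadratic polynomial in $s$ with nonzero leading coefficient, so we can choose $s$ to make it nonzero. Since $|\ip v\psi|\le\|\psi\|_1\osc v$, the lemma follows.
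\end{proof}

Large oscillation is not yet enough, since it could be confined to ever smaller sets of voters. Analyticity in time rules this out. We use two standard forms of the Phragm\'en--Lindel\"of principle \cite[Section 2.3]{Ran}. Let $h$ be subharmonic on a domain, with upper limit at most $A$ at every finite boundary point. Then $h\le A$ if the domain is a quadrant and $h(z)\le C(1+|z|)$, or if the domain is a half-plane and $h$ is bounded above.

\begin{Lemma}\label{PL}
Let $0<a<\kappa$, and let $F$ be an entire function with values in complex $L_\infty$. Suppose that for some $C$ and some integer $k\ge0$,
\[
\|F(z)\|_\infty\le C(1+|z|)^ke^{\kappa\re z}\qquad\text{for }\re z\ge0.
\]
If $m_{e^{at}}(F(t))\to0$ as $t\to\infty$, then $\osc F(t)=O\big((1+t)^ke^{at}\big)$.
\end{Lemma}

\begin{proof}
Choose representatives of the Taylor coefficients of $F$ which are bounded everywhere by their norms. Then $F(x,z)$ is jointly measurable and entire in $z$. By continuity in $z$, the assumed bound holds for all $\re z\ge0$ and all $x$ outside a single null set. So for a suitable $C'\ge1$ and almost every $(x,y)$, the holomorphic function
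\[
G_{x,y}(z)=\frac{F(x,z)-F(y,z)}{C'(1+z)^ke^{\kappa z}}
\]
has modulus at most $1$ on $\re z>0$.

Let $B\subseteq[0,1]^2$ have positive measure, and put
\[
h(z)=\frac1{\lambda(B)}\int_B\log|G_{x,y}(z)|\,dx\,dy\le0.
\]
By Fatou's lemma $h$ is upper semicontinuous, and by Tonelli's theorem it has the sub-mean value property. Thus $h$ is subharmonic on $\re z>0$, possibly identically $-\infty$. For real $t>0$,
\[
h(t)\le-(\kappa-a)\,t\,\Big(1-\frac{m_{e^{at}}(F(t))}{\lambda(B)}\Big).
\]
Let $0<b<\kappa-a$. The subharmonic function $h(z)+b\re z$ is at most $b\re z$, and by hypothesis it is bounded above on the positive real axis. The principle for the two quadrants shows that it is bounded above on $\re z>0$. The principle for the half-plane then shows that it is at most $0$. Letting $b\to\kappa-a$, we obtain $h(t)\le-(\kappa-a)t$ for every $t>0$.

This holds for every $B$. Hence for each $t>0$ we have $|G_{x,y}(t)|\le e^{-(\kappa-a)t}$ almost everywhere, which says that $\osc F(t)\le C'(1+t)^ke^{at}$.
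\end{proof}

\subsection{The converse theorem}

\begin{Theorem}\label{sharp}
Let $W$ be a kernel. Suppose that $u$ attains consensus and that $g$ is not constant. Then a generic relabelling $\varphi$ has the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\kappa>0$ and that $W$ is not degenerate. For every $\gamma>2/\kappa$ there is $c>0$ such that, for every $N\ge1$, there are $n\ge N$ and $t$ with
\[
N\le t\le\gamma\ell_n^\varphi\qquad\text{and}\qquad m_N\big(u_n^\varphi(t)\big)>c.
\]
\item[(b)] Suppose that $d$ is neither nonnegative nor constant. Then
\[
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \osc u_n^\varphi(t)=\infty.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Fix a rational $\gamma>2/\kappa$, and choose
\[
\max(2/\gamma,\ \kappa/2)<a_1<a_2<a_3<\kappa.
\]
By Lemma~\ref{growth} there is a density for which $e^{-a_3t}\osc v(t)$ is unbounded. By Lemmas~\ref{expand} and~\ref{PL}, there are then $c>0$ and times $t_k\to\infty$ such that
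\[
m_{\exp(a_2t_k)}\big(v(t_k)\big)>4c.
\]
Choose rational numbers $\theta_k$ between $e^{-a_1t_k}$ and $2e^{-a_1t_k}$. Since $2a_1>\kappa$ and $u$ attains consensus, Lemma~\ref{expand} gives $\|f_{\theta_k}(t_k)-\theta_kv(t_k)\|_\infty\to0$. Also $\theta_ke^{a_2t_k}\to\infty$ and $a_1/2>1/\gamma$. So for each positive integer $N$ and all large $k$,
\begin{equation}\label{bad}
t_k\ge N,\qquad m_N\big(f_{\theta_k}(t_k)\big)>4c,\qquad5M\sqrt{\theta_k}<e^{-t_k/\gamma}.
\end{equation}

Let $\mathcal U_{\gamma,N}$ be the set of $\varphi\in\mathcal M$ for which there are $n\ge N$ and $t\ge N$ with
\[
\delta_n^\varphi<e^{-t/\gamma}\qquad\text{and}\qquad m_N\big(u_n^\varphi(t)\big)>c.
\]
It is open, by continuity in $\varphi$ and lower semicontinuity of $m_N$. By (\ref{bad}) and Lemma~\ref{realise}, applied with $\theta=\theta_k$ for large $k$, it meets every nonempty open set. Baire's theorem shows that the intersection of these sets, over all $N$ and all rational $\gamma>2/\kappa$, is a dense $G_\delta$. Its members satisfy (a), since the assertion for one $\gamma$ implies it for all larger $\gamma$.

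(b) By Lemma~\ref{escape} with $a=0$, there is a density for which $|\xi(t)|\to\infty$. For rational $t\ge0$ and a positive integer $N$, consider the open set
\[
\big\{\varphi\in\mathcal M:\ \|u_n^\varphi(t)\|_\infty>|\xi(t)|-1\text{ for some }n\ge N\big\}.
\]
It is dense by Lemma~\ref{realise}, because $\xi_\theta(t)\to\xi(t)$ as $\theta\to0$. Hence a generic $\varphi$ satisfies
\[
\limsup_{n\to\infty}\|u_n^\varphi(t)\|_\infty\ge|\xi(t)|-1
\]
for all rational $t\ge0$. Every Laplacian has norm at most $2$ on $L_\infty$, so the functions $u_n^\varphi$ are locally Lipschitz in $t$, uniformly in $n$. The inequality therefore holds for all $t\ge0$. As $\osc u_n^\varphi\ge\|u_n^\varphi\|_\infty$, this proves (b).
\end{proof}

Combining Theorems~\ref{window}, \ref{allvoters} and~\ref{sharp} gives the following answer to our opening question.

\begin{Corollary}
Let $W$ be a kernel. Suppose that $u$ attains consensus and that $g$ is not constant.
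\begin{enumerate}
\item[(a)] The exceptional set in Theorem~\ref{lee} can be taken to be empty for all large $n$, under every relabelling, if and only if $d$ is nonnegative or constant.
\item[(b)] Let $W$ be non-degenerate. Theorem~\ref{lee} holds with the window $[T,\infty)$ under every relabelling if and only if $\kappa=0$.
\item[(c)] Let $W$ be non-degenerate with $\kappa>0$. The supremum of those $\gamma$ for which Theorem~\ref{lee} holds with the window $[T,\gamma\ell_n^\varphi]$, under every relabelling $\varphi$, equals $2/\kappa$.
\end{enumerate}
\end{Corollary}

Our last example shows that non-degeneracy cannot be omitted.

\begin{Example}\label{degex}
Let $g$ take the values $\pm1$ and have mean zero, and let
\[
W(x,y)=-\tfrac14-\tfrac12g(x)g(y).
\]
This kernel is degenerate, with $\kappa=\frac14$, and $u(t)=e^{-t/4}g$. The finite solutions are
\[
u_n(t)=\exp\Big(\big(\tfrac14-\tfrac12\|P_ng\|_2^2\big)t\Big)P_ng.
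\]
Since $\|P_ng\|_2\to1$, we have $\|u_n(t)\|_\infty\le e^{-t/8}$ for all large $n$ and all $t\ge0$. Every relabelling of $(W,g)$ has the same form, so the window is infinite under every relabelling although $\kappa>0$.\hfill$\diamond$
\end{Example}

\begin{thebibliography}{99}

\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002, recompiled 2014.

\bibitem{BPS} B. Bonnet, N. Pouradier Duteil and M. Sigalotti, Consensus formation in first-order graphon models with time-varying topologies, \emph{Math. Models Methods Appl. Sci.} \textbf{32} (2022); arXiv:2111.03900.

\bibitem{HP} J. Hermon and Y. Peres, On sensitivity of mixing times and cutoff, \emph{Electron. J. Probab.} \textbf{23} (2018); arXiv:1610.04357.

\bibitem{KVM} D. Kaliuzhnyi-Verbovetskyi and G. S. Medvedev, The semilinear heat equation on sparse random graphs, \emph{SIAM J. Math. Anal.} \textbf{49} (2017).

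\bibitem{Lee} B. E. Lee, Consensus and voting on large graphs: an application of graph limit theory, \emph{Discrete Contin. Dyn. Syst.} \textbf{38} (2018); arXiv:1603.06385.

\bibitem{Lov} L. Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.

\bibitem{Med} G. S. Medvedev, The nonlinear heat equation on dense graphs and graph limits, \emph{SIAM J. Math. Anal.} \textbf{46} (2014); arXiv:1302.5804.

\bibitem{PGF} R. Prisant, F. Garin and P. Frasca, Opinion dynamics on signed graphs and graphons, arXiv:2505.04472 (2025).

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Sloan} I. H. Sloan, Improvement by iteration for compact operator equations, \emph{Math. Comp.} \textbf{30} (1976).

\bibitem{ZSD} E. J. Zhang, J. Scott and Q. Du, Graphon limits of graph reaction--diffusion equations, arXiv:2604.20984 (2026).

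\end{thebibliography}

\end{document}
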